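# Bernstein's Constant for Deep ReLU Networks on Homomorphically Encrypted Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Word-wise homomorphic encryption evaluates only polynomials, so a neural network must be approximated before it can classify encrypted data. The usual method replaces each ReLU and max-pooling function separately. We ask how well a polynomial of total degree $d$ can approximate the whole model. For models on $[-1,1]^n$ with a fixed number $L$ of ReLU layers, fan-in $N$, and linear blocks of infinity norm at most one, we prove that the worst-case error is
$$(1+o(1))\,\frac{\beta}{2d}\left(\frac{\ln\ln\min(d,N)}{\pi}\right)^{L-1}\qquad\text{as }\min(d,N)\to\infty,$$
where $\beta=0.28016\ldots$ is Bernstein's constant. A model that alternates ReLU and average pooling attains this error. The same order of magnitude holds with skip connections and max-pooling of any fixed kernel size.

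## 1 Introduction

In privacy-preserving machine learning with word-wise fully homomorphic encryption (FHE), a server evaluates a polynomial on the client's encrypted input. A circuit of multiplicative depth $D$ computes a polynomial of degree at most $2^D$, and every such polynomial has a circuit of depth $D$. The depth needed for a model is therefore governed by its best polynomial approximation.

Lee, Lee, Lee, Kim, Kim, and No [1] approximate each ReLU function to precision $2^{-\alpha}$ by a composition of minimax polynomials. They bound the resulting inference error by $C2^{-\alpha}$, where the weights enter $C$ through the infinity norms of the linear blocks. For the best polynomial of degree $d$ for a single ReLU function, they report the fit $\alpha=0.9987\log_2d+2.8446$. This fit reflects Bernstein's theorem, by which the error is asymptotic to $\beta/(2d)$, with $\log_2(2/\beta)=2.8356\ldots$.

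We determine the corresponding law for a whole model. Layer-by-layer replacement multiplies the degrees, so it guarantees only an error of order $d^{-1/L}$ at total degree $d$.

### 1.1 Our contributions

We find the worst-case error up to a factor $1+o(1)$, for every relation between the degree and the fan-in (Theorem 4). Bernstein's constant appears once, and each additional ReLU layer contributes a factor $\pi^{-1}\ln\ln\min(d,N)$. In particular, a fixed model has error $O(1/d)$ with a constant that is only a power of $\ln\ln N$, and this dependence on $N$ is unavoidable.

For the upper bound, we attach to each neuron a power series with polynomial coefficients and values in the upper half-plane. These series pass through the layers without truncation, and a polynomial is extracted at the end. The main ingredient is an explicit holomorphic function of two variables that represents the absolute value with the optimal constant. For the lower bound, we feed the model random eigenvalues of a matrix pencil.

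We also show that a max-pooling layer of any fixed kernel size costs only one double logarithm (Theorem 5). Treating the rounds of the max-pooling recursion of [1] as separate layers would cost one for each round.

### 1.2 Related works

Composite approximations of a single sign function are studied in [2, 3]. Layer-by-layer approximation of models with $\ell_1$-bounded weights is also used in learning theory [4]. Jackson's theorem gives error $n^{O(1)}/d$ for every Lipschitz function of $n$ variables.

The best published bound without a dependence on $n$ that we know comes from quantum algorithms. Our models are nested expectations. Sun, Wang, and Blanchet [6], extending [5], estimate these to error $\varepsilon$ at cost $\varepsilon^{-1}\log^{O(L)}(1/\varepsilon)$. Through the polynomial method [7], this corresponds to error $(\log d)^{O(L)}/d$. The lower bound in those papers is the one for a single expectation.

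The double logarithm originates in operator theory. Kato [8] showed that the absolute value is not operator Lipschitz. Aleksandrov and Peller [9] showed that its operator modulus of continuity on a bounded interval has order $\delta\ln\ln(1/\delta)$. The Hilbert kernel in Lemma 4 and the Fourier estimate in Lemma 5 are versions of their arguments. The constant $1/\pi$ is the one known for triangular truncation [10]. Lemma 5 also uses the realization technique for Pick functions of several variables; see [11].

## 2 Preliminaries

### 2.1 Normalized deep learning models

Let $X=[-1,1]^n$, where $n$ is arbitrary. Let $E_d(f)$ be the least uniform error on $X$ of a real polynomial of total degree at most $d$ approximating $f$.

**Definition 1.** The class $\mathcal N(0,N)$ consists of the functions $b+\sum_{j=1}^Nw_jx_{i_j}$. The class $\mathcal N(l+1,N)$ consists of the functions
$$b+\sum_{j=1}^Nw_j\operatorname{ReLU}(g_j),\qquad g_j\in\mathcal N(l,N).$$
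In both cases $b\in\mathbb R$ and $\sum_j|w_j|\le1$. We put $\mathcal E_d(L,N)=\sup_{f\in\mathcal N(L,N)}E_d(f)$.

The linear blocks may be convolutions, batch normalizations at inference, average poolings, or fully connected layers. For blocks of other norms, an output coordinate belongs to the class after division by the product of the infinity norms. Every $f\in\mathcal N(L,N)$ is 1-Lipschitz for $\|\cdot\|_\infty$ and depends on at most $N^{L+1}$ coordinates. Throughout, $L\ge1$ is fixed and
$$\Lambda=\pi^{-1}\ln\ln\min(d,N).$$

### 2.2 Bernstein's constant and Jackson kernels

Bernstein proved that $\beta=\lim_{d\to\infty}dE_d(|x|)$ exists and that
$$\beta=\min_Q\ \sup_{v\in\mathbb R}\big|Q(v)-|v|\big|,\tag{1}$$
where $Q$ ranges over entire functions of exponential type at most one; see [12]. By symmetrization, a minimizer can be taken even and real on $\mathbb R$. The value of $\beta$ was computed in [13].

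We use the Jackson kernel [14] in its discrete algebraic form. For every $r\ge1$, there are finitely many points $u_j\in[-1,1]$ and polynomials $K_j$ of degree at most $r$ such that, on $[-1,1]$,
$$K_j\ge0,\qquad\sum_jK_j=1,\qquad\sum_j(x-u_j)^2K_j(x)=O(r^{-2}).\tag{2}$$

## 3 Precise polynomial approximation of a whole model

Let $\mathbb H$ be the open upper half-plane and $\mathbb D$ the open unit disc. We first work on a box. For $u\in X$ and a large parameter $M\le2d$, put
$$U=\{x\in X:\|x-u\|_\infty\le M/d\},\qquad k=\pi^{-1}\ln\ln M.$$

### 3.1 Graded maps

**Definition 2.** A map $F:X\times\mathbb D\to\mathbb H$ is *graded* if it is holomorphic in $\zeta\in\mathbb D$ and, for every $j\ge0$, its Taylor coefficient of $\zeta^j$ is a complex polynomial in $x$ of degree at most $j$.

If $F_1,\dots,F_r$ are graded and $\Phi:\mathbb H^r\to\mathbb H$ is holomorphic, then $\Phi(F_1,\dots,F_r)$ is graded. Indeed, the values $F_i(x,0)$ do not depend on $x$. The coefficient of $\zeta^j$ is therefore a fixed linear combination of products of coefficients whose indices sum to $j$.

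The basic example is
$$J(y,\zeta)=\frac{2y\zeta+i(1-\zeta^2)}{1+\zeta^2},\qquad -1\le y\le1.$$
For $\sigma=\pm1$, we have $J(\sigma,\zeta)=i\frac{1-i\sigma\zeta}{1+i\sigma\zeta}\in\mathbb H$. Since $J$ is affine in $y$, it is graded. For bounded $z$,
$$J(y,e^{iz/d})=y\sec(z/d)+\tan(z/d)=y+z/d+O(d^{-2}).\tag{3}$$

### 3.2 Propagation through ReLU blocks

The next lemma lets an expansion like (3) pass through a ReLU block.

**Lemma 1.** For large $M$ and $\sigma=\pm1$, there is a holomorphic $\Phi_\sigma:\mathbb H^2\to\mathbb H$ such that
$$\Phi_\sigma(y+p,-y+q)=\sigma|y|+k(p+q)+O(\ln k)$$
as $M\to\infty$, uniformly for real $|y|\le2M$ and for $p,q$ in any fixed compact subset of $\mathbb H$.

**Lemma 2.** Fix $l\ge0$ and put $\delta=k^l/d$. For every $f\in\mathcal N(l,N)$ and every box $U$, there is a graded map $F$ with
$$F(x,e^{iz/d})=f(x)+\delta\,(z+o(1))$$
as $M\to\infty$. The estimate is uniform in $d,N,f,U$, in $x\in U$, and in $z$ on compact subsets of $\mathbb H$.

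The proofs for Sections 3 and 4 are in Appendix A.

### 3.3 From graded maps to polynomials

As in [1], we approximate the last ReLU function through an approximate sign function. We use $s(a)=1-\frac2\pi\arg a$, the bounded harmonic extension of the sign function to $\mathbb H$. The *spectrum* of a function is the support of its Fourier transform.

**Lemma 3.** For every $\varepsilon>0$, there are $c\in\mathbb R$, $\rho>0$, and a real Schwartz function $\kappa$ with spectrum in $[-1-\varepsilon,1+\varepsilon]$ such that
$$\Big|c+v\int s(v+t+i\rho)\kappa(t)\,dt-|v|\Big|\le\beta+\varepsilon\qquad(v\in\mathbb R).$$

**Theorem 1.** For every $\varepsilon>0$, there are $C$ and $M_0$, depending only on $L$ and $\varepsilon$, with the following property. If $M_0\le M\le2d$, $f\in\mathcal N(L,N)$, and $u\in X$, then some polynomial $R_u$ of degree at most $d$ satisfies
$$|R_u(x)-f(x)|\le\begin{cases}(\beta/2+\varepsilon)\,k^{L-1}/d,&x\in U,\\ C\|x-u\|_\infty,&x\in X\setminus U.\end{cases}$$

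**Approximation range.** For $M=2d$, the box is all of $X$. When $N$ is much smaller than $d$, it is better to take $M=N^{O(1)}$ and join the polynomials $R_u$ using (2).

**Theorem 2.** As $\min(d,N)\to\infty$, we have $\mathcal E_d(L,N)\le(\beta/2+o(1))\Lambda^{L-1}/d$.

## 4 Theoretical limit of polynomial approximation

For a real symmetric matrix $Y$ and a unit vector $\mathbf v$, the *spectral measure* is the probability distribution of an eigenvalue $\mu$ determined by $\mathbb E\,h(\mu)=\langle h(Y)\mathbf v,\mathbf v\rangle$ for all $h$. If $Y$ is affine in $t$, then the $j$th moment is a polynomial in $t$ of degree at most $j$. Nevertheless, $\mathbb E\operatorname{ReLU}(\mu)$ can change much faster than $t$.

**Lemma 4.** For every $K\ge2$, there are real symmetric matrices $A,B$ of operator norm at most one, a unit vector $\mathbf v$, and numbers $\gamma\ge0$ and $\lambda_K=\pi^{-1}\ln K+O(1)$ such that
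$$\big|\langle\operatorname{ReLU}(\rho A+tB)\mathbf v,\mathbf v\rangle-\rho\gamma-\lambda_Kt\big|\le2^{K-2}t^2/\rho\qquad(\rho>0,\ t\in\mathbb R).$$

An average-pooling block estimates this expectation. We use a different range of scales in each layer, so that the factors $\lambda_K$ multiply.

**Theorem 3.** As $\min(d,N)\to\infty$, there are models $\mathcal F\in\mathcal N(L,N)$, built only from ReLU, average pooling, and biases, with $E_d(\mathcal F)\ge(\beta/2-o(1))\Lambda^{L-1}/d$.

Theorems 2 and 3 give the main result.

**Theorem 4.** For every fixed $L\ge1$,
$$\lim_{\min(d,N)\to\infty}\ \frac{d\,\mathcal E_d(L,N)}{(\ln\ln\min(d,N))^{L-1}}=\frac{\beta}{2\pi^{L-1}}.$$

Appendix B treats models with max-pooling and residual blocks.

## 5 Discussion of depth consumption on FHE

Count only non-scalar multiplications toward depth. By Theorem 4, the least depth that gives error $2^{-\alpha}$ for every model in $\mathcal N(L,N)$ is
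$$\left\lceil\alpha+(L-1)\log_2\frac{\ln\ln\min(2^\alpha,N)}{\pi}-\log_2\frac2\beta+o(1)\right\rceil$$
as $\alpha,N\to\infty$. Layer-by-layer replacement uses depth at least $L(\alpha-O(1))$.

This statement concerns degree and depth only. We do not bound the number of multiplications or the ciphertext noise, and our polynomials may be expensive to evaluate. The result is also asymptotic: $\Lambda$ exceeds one only when $\min(d,N)$ exceeds about $10^{10}$.

## 6 Conclusion

We extended Bernstein's asymptotic formula from one ReLU function to normalized models of any fixed depth, with the exact constant and the dependence on the fan-in. For max-pooling we determined the order of the error. Its exact constant as a function of the kernel size remains open.

## Appendix A. Proofs of theorems and lemmas

We use principal branches of $\log$ and the square root. We also use the following fact. If $T$ is real symmetric, $e$ is a real vector, and $\Delta$ is diagonal with diagonal entries in $\mathbb H$, then
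$$\|(T-\Delta)^{-1}\|\le\frac1{\min_j\operatorname{Im}\Delta_{jj}},\qquad\operatorname{Im}\,e^{\mathsf T}(T-\Delta)^{-1}e\ge0.\tag{4}$$
The second inequality is strict for $e\ne0$. Both follow from $\operatorname{Im}\,w^*(T-\Delta)w=-w^*(\operatorname{Im}\Delta)w$.

### Proof of Lemma 1

*Step 1: a function whose imaginary part is almost nonnegative.* For $a,b\in\mathbb H$, put
$$\zeta=\frac{\cos(k(\log a-\log b))}{\cosh k\pi},\qquad\phi(a,b)=-i\sqrt a\sqrt b\,J(\sigma,\zeta)=\sqrt a\sqrt b\,\frac{1-i\sigma\zeta}{1+i\sigma\zeta}.$$
Let $\theta=|\arg a-\arg b|$. Then $|\zeta|\le r(\theta):=\cosh k\theta/\cosh k\pi<1$. The function $r$ is increasing and convex, $r(\pi)=1$, and $r(\pi/2)\le1/3$ for large $M$. Hence $1-r(\theta)\ge2(\pi-\theta)/(3\pi)$. Since $\pi-\theta\ge\operatorname{Im}a/|a|$,
$$|\phi(a,b)|\le3\pi\sqrt{|ab|}\,\frac{|a|}{\operatorname{Im}a}.\tag{5}$$

The argument of $\sqrt a\sqrt b$ lies in $[\theta/2,\pi-\theta/2]$. The last factor of $\phi$ has argument at most $\omega(\theta)=2\arctan r(\theta)$ in absolute value. From $r''=k^2r$ and $|r'|\le kr$, we get
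$$\omega''\ge\frac{2k^2r(1-r^2)}{(1+r^2)^2}\ge0.$$
Also $\omega(\pi)=\pi/2$, $\omega(\pi/2)<\pi/4$, and $\omega(0)\le4e^{-k\pi}=4/\ln M$.

If $\theta\ge\pi/2$, convexity gives $\omega(\theta)\le\theta/2$, so $\operatorname{Im}\phi\ge0$. If $\theta<\pi/2$, it gives $\omega(\theta)\le\theta/2+4/\ln M$, and in this case $|\phi|\le2\sqrt{|ab|}\le\sqrt2\,|a+b|$. Thus, on $\mathbb H^2$,
$$\operatorname{Im}\phi(a,b)\ge-\frac{6|a+b|}{\ln M}.\tag{6}$$

*Step 2: its expansion.* We claim that
$$\phi(y+p,-y+q)-\sigma|y|-k(p+q)=\begin{cases}O(1),&|y|\ge k^2,\\O(k^4),&|y|<k^2.\end{cases}\tag{7}$$
The second case follows from (5). In the first, the symmetry of $\phi$ lets us assume $y>0$. Then $\log a-\log b=-i\pi+\tau$ with $\tau=(p+q)/y+O(y^{-2})$, so
$$\zeta=\cos k\tau+i\tanh(k\pi)\sin k\tau=1+ik(p+q)/y+O(1/y).$$
Now $J(\sigma,\zeta)=\sigma-i(\zeta-1)+O(|\zeta-1|^2)$ and $-i\sqrt a\sqrt b=y+O(1)$. Multiplying proves (7).

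*Step 3: averaging.* Put $\eta=k^6$ and
$$\lambda(t)=\frac{2\eta^3}{\pi(t^2+\eta^2)^2},\qquad\phi_1(a,b)=\int\phi(a-t,b+t)\lambda(t)\,dt.$$
By (5), the integral converges locally uniformly. Since $\lambda$ is a probability density, $\phi_1$ satisfies (6). The set $\{t:|y-t|<k^2\}$ has mass at most $2k^{-4}$, so (7) gives, for all real $y$,
$$\phi_1(y+p,-y+q)=\sigma\int|y-t|\lambda(t)\,dt+k(p+q)+O(1).$$
Direct integration gives
$$\int|y-t|\lambda(t)\,dt=\frac2\pi\Big(\eta+y\arctan\frac y\eta\Big)=|y|+\frac2\pi\int_0^\eta\frac{t^2\,dt}{t^2+y^2}.$$

*Step 4: removing the last integral.* With $e=(1,-\sigma)^{\mathsf T}$, put
$$\phi_2(a,b)=\frac1\pi\int_1^\eta t\,e^{\mathsf T}\begin{pmatrix}-a&t\\t&-b\end{pmatrix}^{-1}e\,dt=\frac1\pi\int_1^\eta\frac{t(a+b-2\sigma t)}{t^2-ab}\,dt.$$
By (4), $\operatorname{Im}\phi_2>0$. At $(y+p,-y+q)$, the matrix being inverted is $T-\Delta$, where $\Delta=\operatorname{diag}(p,q)$, $T$ is real symmetric, and $\|T^{-1}\|\le1/t$. By (4),
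$$(T-\Delta)^{-1}-T^{-1}=T^{-1}\big(\Delta+\Delta(T-\Delta)^{-1}\Delta\big)T^{-1}=O(t^{-2}).$$
Therefore
$$\phi_2(y+p,-y+q)=-\frac{2\sigma}\pi\int_0^\eta\frac{t^2\,dt}{t^2+y^2}+O(\ln k),$$
and $\phi_1+\phi_2$ has the required expansion.

*Step 5: restoring positivity.* Put
$$\phi_3(a,b)=\frac{6(a+b)}{\ln M}\Big(1+\log\frac{2iM^3}{a+b}\Big).$$
If $|a+b|\le2M^3$ and $\vartheta=\arg(a+b)$, then
$$\operatorname{Im}\phi_3\ge\frac{6|a+b|}{\ln M}\big(\sin\vartheta+(\tfrac\pi2-\vartheta)\cos\vartheta\big)\ge\frac{6|a+b|}{\ln M}.$$
Moreover, $\phi_3(y+p,-y+q)=O(1)$.

The function $h(a)=a/(1-ia/M^3)$ maps $\mathbb H$ into $\mathbb H\cap\{|a|\le M^3\}$. It satisfies $h(y+p)=y+p+O(1/M)$ for $|y|\le2M$. Hence
$$\Phi_\sigma(a,b)=(\phi_1+\phi_2+\phi_3)(h(a),h(b))$$
has both required properties. ∎

### Proof of Lemma 2

For $l=0$, take $F=b+J(\sum_jw_jx_{i_j},\zeta)$ and use (3).

Assume the lemma for $l$. Let $g\in\mathcal N(l,N)$, and let $G_\pm$ be the graded maps for $\pm g$. Put $Z=k^{l+1}J(0,\zeta)$, which equals $k\delta(z+o(1))$ at $\zeta=e^{iz/d}$. For $\sigma=\pm1$, define the graded map
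$$H_\sigma=\begin{cases}G_\sigma+Z,&g>0\text{ on }U,\\Z,&g<0\text{ on }U,\\\frac12\big(G_\sigma+\delta\,\Phi_\sigma(G_+/\delta,G_-/\delta)\big),&g\text{ has a zero in }U.\end{cases}$$
In the last case, $|g|\le2M/d\le2M\delta$ on $U$. Lemma 1 then applies with $y=g(x)/\delta$ and $p,q=z+o(1)$. In all cases,
$$H_\sigma(x,e^{iz/d})=\sigma\operatorname{ReLU}(g(x))+k\delta(z+o(1))\qquad(x\in U).$$
For $f=b+\sum_jw_j\operatorname{ReLU}(g_j)$, let $H_{j,\sigma}$ be these maps for $g_j$, and take
$$F=b+\sum_{w_j\ne0}|w_j|H_{j,\operatorname{sgn}w_j}+\Big(1-\sum_j|w_j|\Big)Z.$$
The error terms are combined convexly, so the estimate does not depend on $N$. ∎

### Proof of Lemma 3

Let $Q$ be an even real minimizer in (1). Put $c=Q(0)$ and $S_0(v)=(Q(v)-c)/v$. Then $|c|\le\beta$, and $S_0$ is an odd entire function of type at most one that is bounded on $\mathbb R$. By Bernstein's inequality and the Paley–Wiener theorem, its derivatives are bounded and its spectrum lies in $[-1,1]$.

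Fix an even Schwartz function $\chi$ with spectrum in $[-1,1]$ and $0\le\chi\le1=\chi(0)$. Put
$$S_1(v)=\frac{\int_0^v\chi}{\int_0^\infty\chi},\qquad S_2(v)=\chi(\tau v)S_0(v)+(1-\chi(\tau v))S_1(v).$$
The continuous function $vS_1(v)-|v|$ tends to zero at infinity. Thus, for small $\tau\in(0,\varepsilon]$,
$$\big|c+vS_2(v)-|v|\big|\le\beta+(1-\chi(\tau v))\big|vS_1(v)-|v|\big|\le\beta+\varepsilon/2.$$
The function $\kappa=S_2'/2$ is Schwartz, has the required spectrum, and satisfies $S_2(v)=\int\operatorname{sgn}(v+t)\kappa(t)\,dt$.

Finally, $|s(y+i\rho)-\operatorname{sgn}y|\le\min(1,\rho/|y|)$ and $|v|\le|v+t|+|t|$. By Cauchy–Schwarz, replacing $\operatorname{sgn}(v+t)$ by $s(v+t+i\rho)$ changes $vS_2(v)$ by at most $\rho\|\kappa\|_1+2\sqrt\rho\,\|t\kappa\|_2$. This is below $\varepsilon/2$ for small $\rho$. ∎

### Proof of Theorem 1

We use induction on $L$. Multiplying $d$ and $M$ by the same fixed factor preserves $U$ and changes $k$ by $o(1)$. Since $\varepsilon\in(0,1)$ is arbitrary, we may therefore allow degree $(1+2\varepsilon)d$. Since $\sum_j|w_j|\le1$, it suffices to treat $f=\operatorname{ReLU}(g)$ with $g\in\mathcal N(L-1,N)$. Put $\delta=k^{L-1}/d$.

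There is a polynomial $P$ of degree at most $\varepsilon d$ with
$$P-g=o(\delta)\text{ on }U,\qquad P-g=O(\|x-u\|_\infty)\text{ on }X\setminus U.$$
For $L=1$, take $P=g$. Otherwise, apply the induction hypothesis with degree $\lfloor\varepsilon d\rfloor$ on the same box, where it gives error $O(k^{L-2}/d)$.

If $g>0$ on $U$, take $R_u=P$. If $g<0$ on $U$, take $R_u=0$. In both cases, the bound outside $U$ follows because $g$ is 1-Lipschitz.

Now suppose that $g$ has a zero in $U$. Take $G$ from Lemma 2 and $c,\rho,\kappa$ from Lemma 3, and define
$$S(x)=\int s\big(G(x,e^{i(t+i\rho)/d})\big)\kappa(t)\,dt,\qquad R_u=\tfrac12(P+c\delta+PS).\tag{8}$$
As in Section 3.1, $\log G=\sum_jA_j(x)\zeta^j$ with $\deg A_j\le j$. For each $x$, the series converges uniformly on $|\zeta|=e^{-\rho/d}$. Also $\int e^{ijt/d}\kappa(t)\,dt=0$ for $j>(1+\varepsilon)d$. Since $s(G)=1-\frac2\pi\operatorname{Im}\log G$, the function $S$ is a real polynomial of degree at most $(1+\varepsilon)d$. It satisfies $|S|\le\|\kappa\|_1$ on $X$.

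Outside $U$, each of $g$, $P$, and $\delta$ is $O(\|x-u\|_\infty)$. This proves the second bound.

For $x\in U$, put $v=g(x)/\delta$ and $\psi(z)=(G(x,e^{iz/d})-g(x))/\delta$, so that $s(G)=s(v+\psi(z))$. The function $\psi$ maps $\mathbb H$ to itself, and $\psi(z)=z+o(1)$ on compact sets. We use three estimates.

- Since $\psi(i)$ stays in a compact subset of $\mathbb H$, the Schwarz lemma gives
$$|\psi(t+i\rho)|=O(1+t^2).\tag{9}$$
- For all real $v$ and $a\in\mathbb H$,
$$|v|\,|s(v+a)-\operatorname{sgn}v|\le2|a|.\tag{10}$$
This is immediate if $|a|\ge|v|$. Otherwise, the angle between $v$ and $v+a$ is at most $\arcsin(|a|/|v|)$.
- The gradient of $a\mapsto v\,s(v+a)$ has norm at most $|v|/|v+a|\le1+|a|/\operatorname{Im}a$.

By the third estimate, $v\,[s(v+\psi(t+i\rho))-s(v+t+i\rho)]$ tends to zero for bounded $t$, uniformly in $v$. By (9) and (10), it is $O(1+t^2)$ for all $t$. Since $\kappa$ is Schwartz,
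$$vS(x)=v\int s(v+t+i\rho)\kappa(t)\,dt+o(1).$$
Lemma 3 now gives $\big|c\delta+gS-|g|\big|\le(\beta+\varepsilon+o(1))\delta$ on $U$. Together with $P-g=o(\delta)$ and $\operatorname{ReLU}(g)=(g+|g|)/2$, this proves the first bound. ∎

### Proof of Theorem 2

We may assume $n=N^{L+1}$. If $d\le n^4$, apply Theorem 1 with $M=2d$. Then $U=X$ and $k=(1+o(1))\Lambda$.

If $d>n^4$, take $M=n^4$, so that again $k=(1+o(1))\Lambda$. Apply (2) in each coordinate with $r=\lfloor\varepsilon d/n\rfloor$. The products of the kernels form a nonnegative partition of unity $\{K_u\}$ on $X$, of degree at most $\varepsilon d$, with
$$\sum_u\|x-u\|_\infty^2K_u(x)=O(n/r^2).$$
Put $R=\sum_uK_uR_u$. If $x$ lies outside the box centered at $u$, then $\|x-u\|_\infty\le(d/M)\|x-u\|_\infty^2$. Hence
$$|R-f|\le\frac{(\beta/2+\varepsilon)k^{L-1}}d+O\Big(\frac{dn}{Mr^2}\Big).$$
The last term is $O(1/(nd))$ for fixed $\varepsilon$, and $\deg R\le(1+\varepsilon)d$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

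### Proof of Lemma 4

Let $a_j=2^{j-K}$ for $1\le j\le K$. Let $H$ be the $K\times K$ matrix with $H_{jl}=1/(\pi(j-l))$ for $j\ne l$ and zero diagonal. Hilbert's inequality states that $\|H\|\le1$. Put
$$A=\operatorname{diag}(a_1,\dots,a_K,-a_1,\dots,-a_K),\quad B=\begin{pmatrix}0&H\\H^{\mathsf T}&0\end{pmatrix},\quad\mathbf v=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt{2K}}.$$
By homogeneity, we may take $\rho=1$. For real symmetric $Y$,
$$|Y|=\frac2\pi\int_0^\infty\big(I-\tau\operatorname{Im}(Y-i\tau)^{-1}\big)\,d\tau.$$
The resolvent $W_t=(A+tB-i\tau)^{-1}$ satisfies
$$W_t=W_0-tW_0BW_0+t^2W_0BW_tBW_0.$$
The last term has norm at most $t^2/(\tau(a_1^2+\tau^2))$. Integration gives
$$\big\||A+tB|-|A|-tD\big\|\le t^2/a_1.$$
Here $D$ is symmetric with zero diagonal blocks. The scalar case of the integral formula gives its other entries as $D_{j,K+l}=H_{jl}(a_j-a_l)/(a_j+a_l)$.

Since $H$ is antisymmetric, $\langle B\mathbf v,\mathbf v\rangle=0$. The lemma follows with $\gamma=\langle\operatorname{ReLU}(A)\mathbf v,\mathbf v\rangle$ and
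$$\lambda_K=\tfrac12\langle D\mathbf v,\mathbf v\rangle=\frac1\pi\sum_{r=1}^{K-1}\frac{1-r/K}{r}\cdot\frac{2^r-1}{2^r+1}=\frac{\ln K}\pi+O(1).\qquad∎$$

### Proof of Theorem 3

Replacing $N$ by $\min(d,N)$, we assume $N\le d$. Put
$$K=\lfloor3^{-L}\log_2N\rfloor,\qquad\rho_l=N^{3^{-l}}/d,\qquad\Gamma_0=1,\qquad\Gamma_l=(1-\rho_l)\lambda_K\Gamma_{l-1}.$$
We have $\rho_1\to0$ and $\Gamma:=\Gamma_{L-1}=(1+o(1))\Lambda^{L-1}$. For large $N$, also $2\rho_{l+1}\le\rho_l$ for $1\le l<L$.

*The model.* Let $f_0(x)=x$. Define $f_l$ on $N$ disjoint groups of $N^{l-1}$ variables by
$$f_l(x^{(1)},\dots,x^{(N)})=\frac1N\sum_{j=1}^N\operatorname{ReLU}\big(f_{l-1}(x^{(j)})\big)-\Gamma_{l-1}\rho_l\gamma.$$
Put $\mathcal F=\operatorname{ReLU}(f_{L-1})$. The biases are nonpositive, so $0\le\mathcal F(x)\le\|x\|_\infty$.

*The random input.* For $|t|\le1$, let $\xi_0(t)=t$. To generate $\xi_l(t)$, draw $\mu_1,\dots,\mu_N$ independently from the spectral measure at $\mathbf v$ of
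$$Y_l(t)=\rho_lA+(1-\rho_l)tB.$$
Then concatenate conditionally independent samples of $\xi_{l-1}(\mu_1),\dots,\xi_{l-1}(\mu_N)$. For $0\le l<L$, we claim:

1. $\|\xi_l(t)\|_\infty\le\min(1,|t|+l\rho_1)$.
2. For every polynomial $P$, the function $\mathbb E\,P(\xi_l(t))$ is a polynomial in $t$ of degree at most $\deg P$.
3. If $|t|\le2\rho_{l+1}$, then $\mathbb E\,|f_l(\xi_l(t))-\Gamma_lt|\le\epsilon_l:=\frac3d\sum_{j<l}\Gamma_j$.

All three hold for $l=0$, and we argue by induction. Claim 1 follows from $\|Y_l(t)\|\le\min(1,|t|+\rho_l)$.

For Claim 2, factor a monomial over the $N$ groups. Its conditional expectation is $\prod_jp_j(\mu_j)$, where $\sum_j\deg p_j$ is at most the degree of the monomial. Its expectation is $\prod_j\langle p_j(Y_l(t))\mathbf v,\mathbf v\rangle$, which has the required degree.

For Claim 3, note that $|\mu_j|\le2\rho_l$. Replacing each $f_{l-1}(\xi_{l-1}(\mu_j))$ by $\Gamma_{l-1}\mu_j$ costs at most $\epsilon_{l-1}$. Replacing the resulting average by its mean costs at most $2\Gamma_{l-1}\rho_l/\sqrt N\le2\Gamma_{l-1}/d$. By Lemma 4, the mean minus $\Gamma_{l-1}\rho_l\gamma$ differs from $\Gamma_lt$ by at most
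$$\Gamma_{l-1}2^K\rho_{l+1}^2/\rho_l=\Gamma_{l-1}2^KN^{-3^{-l-1}}/d\le\Gamma_{l-1}/d.$$
This proves the claims. Note that $\epsilon_{L-1}=o(\Gamma/d)$.

*Reduction to (1).* Suppose that, for some $\beta'<\beta$ and along a sequence with $N\to\infty$, polynomials $P$ of degree at most $d$ approximate $\mathcal F$ within $\beta'\Gamma/(2d)$. Put $p(t)=\mathbb E\,P(\xi_{L-1}(t))$ and
$$Q(v)=\frac{2d}\Gamma\,p\Big(\sin\frac vd\Big)-d\sin\frac vd.$$
Let $V=N^{3^{-L}}$ and $q=3^{L-1}$. Claim 3 gives
$$\big|Q(v)-d|\sin(v/d)|\big|\le\beta'+o(1)\qquad(|v|\le V).\tag{11}$$
Claim 1 gives $|Q(v)|\le3|v|+2LV^q+1$ for all real $v$. Using the first bound for $|v|\le V$ and the second for $|v|>V$, we get $|Q(v)|\le C|v+i|^q$ on $\mathbb R$, with $C$ independent of $d$ and $N$.

By Claim 2, $Q(z)$ is a linear combination of the functions $e^{ijz/d}$ with $|j|\le d$. Apply the maximum principle to $Q(z)e^{\pm iz}(z\pm i)^{-q}$ in the two half-planes. It gives
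$$|Q(z)|\le C(1+|z|)^qe^{|\operatorname{Im}z|}\qquad(z\in\mathbb C).$$
By Montel's theorem, a subsequence converges to an entire function of type at most one. By (11), the limit approximates $|v|$ on $\mathbb R$ within $\beta'$. This contradicts (1). ∎

## Appendix B. Generalization for max-pooling and residual blocks

Fix $m\ge2$. Define $\mathcal M(l,N)$ as in Definition 1, with $\operatorname{ReLU}(g_j)$ replaced by $\max(g_{j1},\dots,g_{jm})$. A maximum can also represent a ReLU function or the identity. After normalization, the class therefore covers max-pooling over at most $m$ entries and skip connections.

**Theorem 5.** As $\min(d,N)\to\infty$,
$$\sup_{f\in\mathcal M(L,N)}E_d(f)=\Theta\big(\Lambda^{L-1}/d\big),$$
with constants depending only on $L$ and $m$.

**Lemma 5.** For large $M$ and $\sigma=\pm1$, there is a holomorphic $\Psi_\sigma$ on $\mathbb H^{2m}$ with $\operatorname{Im}\Psi_\sigma\ge k$ and
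$$\Psi_\sigma(y+p,-y+q)=\sigma\max_iy_i+O(k),$$
uniformly for $y\in[-3M,3M]^m$ and for $p,q$ in any fixed compact subset of $\mathbb H^m$.

*Proof.* Let $Y=\{y\in[-4M,4M]^m:y_j\in\mathbb Z+j/m\text{ for all }j\}$. It suffices to treat $y\in Y$, since bounded real shifts can be absorbed into $p$ and $q$. Put $g(y)=\sigma\max_iy_i$.

Give a kernel on $Y\times Y$ the factorization norm: the least $\Gamma$ such that the kernel equals $\langle u(y),w(y')\rangle$ for real vectors with $\|u(y)\|^2,\|w(y')\|^2\le\Gamma$. This norm is subadditive, and it does not increase when the kernel is set to zero outside a rectangle.

Consider the rectangle where $y$ has its maximum at $i$ and $y'$ has its maximum at $j$. If $i=j$, then $\max y-\max y'=y_i-y_i'$. Otherwise, put $a=y_i-y_j$ and $b=y_j'-y_i'$, which lie in $[1/m,8M]$. Then
$$\max y-\max y'=\frac a{a+b}(y_i-y_i')+\frac b{a+b}(y_j-y_j'),$$
$$\frac a{a+b}=\frac12+\int_0^\infty\frac{\sin(t\ln a-t\ln b)}{\sinh\pi t}\,dt.$$
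By the subtraction formula, the numerator has factorization norm $O(\min(1,t\ln M))$. The integral therefore has norm $O(k)$. Summing over the $m^2$ rectangles gives
$$g(y)-g(y')=\sum_{i=1}^m(y_i-y_i')\langle u_i(y),w_i(y')\rangle,$$
with finite-dimensional vectors of squared norm $O(k)$.

Let $\psi(y)$ consist of the $2m$ blocks $(u_i(y)\pm w_i(y))/2$. For $a,b\in\mathbb C^m$, let $D(a,b)$ act by $a_i$ on the $i$th plus block and by $b_i$ on the $i$th minus block. Put $D_y=D(y,-y)$. Combining the last identity with its version for $(y',y)$ gives
$$g(y)-g(y')=\langle(D_y-D_{y'})\psi(y),\psi(y')\rangle.\tag{12}$$
Append to one block of $\psi(y)$ the unit vector of $\mathbb R^Y$ indexed by $y$. This preserves (12) and $\|\psi(y)\|^2=O(k)$, and it makes the vectors $\psi(y)$ linearly independent.

By (12), the linear map $(1,\psi(y))\mapsto(-g(y),D_y\psi(y))$ is symmetric on its domain. It extends to a real symmetric matrix $\left(\begin{smallmatrix}c&e^{\mathsf T}\\e&H\end{smallmatrix}\right)$. With $T=H-D_y$, we have $e=-T\psi(y)$ and $\psi(y)^{\mathsf T}T\psi(y)=c+g(y)$. Define
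$$\Psi_\sigma(a,b)=ik-c+e^{\mathsf T}(H-D(a,b))^{-1}e.$$
By (4), its imaginary part is at least $k$. For $\Delta=D(p,q)$,
$$T(T-\Delta)^{-1}T=T+\Delta+\Delta(T-\Delta)^{-1}\Delta=T+O(1),$$
again by (4). Hence $\Psi_\sigma(y+p,-y+q)=g(y)+O(k)$. ∎

*Proof of Theorem 5.* The lower bound follows from $\mathcal N(L,N)\subseteq\mathcal M(L,N)$.

For the upper bound, we first show that every $f\in\mathcal M(l,N)$ has a graded map $F$ such that
$$\frac{F(x,e^{-1/d})-f(x)}{k^l/d}\in\mathcal K_l\qquad(x\in U),\tag{13}$$
where $\mathcal K_l\subset\mathbb H$ is a compact convex set depending only on $l$ and $m$. For $l=0$, use (3).

For the inductive step, consider $\max(g_1,\dots,g_m)$. Subtract a constant so that $\max_ig_i(u)=0$. A function with $g_i(u)<-2M/d$ is never maximal on $U$, so replace it by one that is maximal at $u$. Then $|g_i|\le3M/d$ on $U$ for all $i$. Let $G_+$ and $G_-$ be the vectors of graded maps for $(g_i)$ and $(-g_i)$, and put $\delta=k^l/d$. By Lemma 5, $\delta\,\Psi_\sigma(G_+/\delta,G_-/\delta)$ satisfies (13) for $\sigma\max_ig_i$ at level $l+1$. Linear blocks are handled as in Lemma 2.

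Next put $\delta=k^{L-1}/d$. Let $\epsilon(x)=\delta$ on $U$ and $\epsilon(x)=\|x-u\|_\infty$ elsewhere. We show by induction on $L$ that each $f\in\mathcal M(L,N)$ has a polynomial approximation of degree $O(d)$ and error $O(\epsilon(x))$. It suffices to treat $\max(g_1,\dots,g_m)$ with $g_i\in\mathcal M(L-1,N)$. Let $P_i$ approximate $g_i$ by the induction hypothesis, with $P_i=g_i$ if $L=1$.

For $i<j$, there is a polynomial $S_{ij}$ of degree at most $d$ with $|S_{ij}|\le1$ on $X$ and
$$|g_i-g_j|\,|S_{ij}-\operatorname{sgn}(g_i-g_j)|=O(\epsilon(x)).\tag{14}$$
If $g_i-g_j$ has no zero in $U$, take the constant $\operatorname{sgn}(g_i(u)-g_j(u))$. Otherwise, use the integral in (8) with $\rho=1$, $\kappa=\chi/\int\chi$, and $G$ the sum of the graded maps for $g_i$ and $-g_j$. Then (14) follows on $U$ from (9), (10), and (13). Outside $U$, it follows in both cases from the Lipschitz property.

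Now scan the indices $2,\dots,m$, starting with champion $1$. When champion $i$ meets $j$, keep $i$ with probability $(1+S_{ij}(x))/2$, and otherwise replace it by $j$. By (14), each comparison loses $O(\epsilon(x))$ in expectation relative to the larger value. The probability $\pi_i(x)$ that $i$ wins is a polynomial of degree at most $(m-1)d$. Thus $\sum_i\pi_iP_i$ has degree $O(d)$ and approximates the maximum within $O(\epsilon(x))$.

Finally, join these local polynomials as in the proof of Theorem 2, with $n=(mN)^{L+1}$, and rescale $d$ by a constant. ∎
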